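\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\SM}{\texttt{SparseMix}}
\newcommand{\sketch}{\noindent\textbf{Proof Sketch}\hskip3mm}

\title{\bf The Computational Price of Differentially Private Sketching}
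\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplying a dataset by a secret Gaussian matrix and adding a little noise gives differential privacy (DP) with nearly optimal accuracy, but it is slow. We show that no fast transform can do the same, and we determine the trade-off between speed and accuracy up to logarithmic factors. Let $X$ be an $n\times d$ matrix with rows of norm at most one and $\op{X^\top X}\le\Lambda$. The smallest linear circuit for an oblivious private sketch that estimates $X^\top X$ to spectral error $\Delta$ has size $\tTh(n+nd\Lambda/\Delta^2)$, whenever $\sqrt\Lambda+\sqrt d/\eps\lesssim\Delta\lesssim\Lambda$. In particular, at constant $\eps$, a transform that runs in $\tO(n)$ time per column is no more accurate in the worst case than adding noise to every entry of the data. For subspace embeddings, any substantial improvement on the regularization of a public sketch takes $\tOm(d^2)$ operations per column, even if the sketch is chosen after seeing the data. We also find the optimal excess risk of private sketch-and-solve regression at a given speed. The lower bounds follow from an analogue of Shannon's theorem on the key length of a cipher.
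\end{abstract}

\section{Introduction}

Sketching replaces a data matrix $X\in\R^{n\times d}$ by a random linear image $SX$ with approximately the same Gram matrix. A basic lesson of the area is that $S$ need not be dense. Subsampled randomized Hadamard transforms (SRHT) and sparse embeddings are applied to a column in $\tO(n)$ operations, and they match the accuracy of a Gaussian matrix up to logarithmic factors \citep{woodruff}.

A secret Gaussian matrix has a second use. It hides each row of $X$ among the others, so that little added noise is needed for differential privacy \citep{blocki,sheffet,gaussmix}. With $k$ sketch rows, the noise acts as a ridge penalty of size $\tO(\sqrt k/\eps)$, against $\tO(k/\eps^2)$ for a public sketch. This effect, called \emph{mixing}, underlies the private regression algorithm of \citet{ihm}.

It has been unclear since \citet{blocki} whether structured transforms can mix. \citet{upadhyay} gave a fast private transform, but its ridge is linear in $k$. The \texttt{FastMix} mechanism of \citet{fastmix} does better on well-conditioned data by following an SRHT with a dense Gaussian matrix. Its authors ask whether the two stages can be replaced by one, and whether sparse or data-adaptive sketches would help. These are instances of one question.
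\begin{center}
\emph{How accurate can a private sketch be, given the time it takes to apply?}
\end{center}

\subsection{Our Contributions}

We answer this question for oblivious sketches (Theorem~\ref{thm:size}). Suppose $S$ can be applied to a vector in $ns$ operations. For data with $\op{X^\top X}\le\Lambda$, the best spectral error of a private sketch is
\[
\Delta=\tTh\big(\sqrt{\Lambda d/s}\big),
\]
until it reaches the trivial error $\Lambda$ or the error $\tO(\sqrt d/\eps)$ of perturbing the exact Gram matrix. The formula holds up to $s\approx d$, where sketching costs as much as forming $X^\top X$. Without privacy the identity matrix has no error, so the whole cost is due to privacy.

The lower bound comes from a more general statement (Theorem~\ref{thm:key}). Any private mechanism that treats the columns separately, whether or not it is linear, must share a long secret between the columns. A small circuit has a short description and cannot hold such a secret. The upper bound is a single sparse Gaussian sketch.

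We then turn to private ordinary least squares (DP-OLS). For subspace embeddings with distortion $\chi$ and $k=d/\chi^2$, a ridge below a small multiple of $k$ requires $\tOm(kd)$ operations per column. Data-adaptive sketches still require $\tOm(d^2)$ (Theorem~\ref{thm:embed}). Hence the ridge of \citet{upadhyay} is inherent to near-linear size, and the cubic term in the column-by-column cost of \texttt{FastMix} is needed to improve on it. Finally, sketch-and-solve regression with $s$ operations per entry has excess risk $\tTh(d^2/s)$ on well-conditioned problems (Theorem~\ref{thm:ols}).

\section{Problem Setup and Background}

\paragraph{Notation.}
The rows of $X$ are $x_1,\dots,x_n$, and $\lambda^X_{\min},\lambda^X_{\max}$ are the extreme eigenvalues of $X^\top X$. A matrix of independent standard Gaussians is written $\cN(0,\Id_{m\times d})$. Entropy $H$, mutual information $I$ and relative entropy $D$ are measured in nats. The letters $c,C$ denote small and large absolute constants. A tilde hides factors polylogarithmic in $n,d,1/\chi,1/\delta$.

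\paragraph{Problem Setup.}
A dataset is a matrix $X\in\R^{n\times d}$ with $\|x_i\|\le1$ for all $i$. A mechanism releases $Z$, from which an arbitrary decoder computes $\widehat\Sigma$. The mechanism has \emph{error $\Delta$ at scale $\Lambda$} if
\[
\Pr\big(\op{\widehat\Sigma-X^\top X}\le\Delta\big)\ge 3/4\qquad\text{for every dataset with }\lambda^X_{\max}\le\Lambda .
\]
The case $\Lambda=n$ includes all datasets. The mechanism is a \emph{$(\chi,\gamma)$-embedding}, with \emph{ridge} $\gamma$, if on every dataset, with probability at least $3/4$,
\[
-\chi(X^\top X+\gamma\Id_d)\preceq\widehat\Sigma-X^\top X\preceq\chi(X^\top X+\gamma\Id_d).
\]

\subsection{Differential Privacy}

As in \citet{fastmix}, two datasets are neighbors if one is obtained from the other by setting a row to zero.

\begin{defn}
A mechanism is $(\eps,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P(F)\le e^\eps P'(F)+\delta$ for every event $F$.
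\end{defn}

We assume $0<\delta\le1/(2d)$ throughout.

\subsection{Sketches and Their Cost}

A \emph{linear circuit} is a sequence of gates. Each gate computes $\alpha u+\beta v$, where $u,v$ are inputs or earlier gates and $\alpha,\beta$ are arbitrary real numbers.

\begin{defn}[Linear sketch]
A \emph{linear sketch} releases $Z=SX+\sigma\xi$, where $S\in\R^{m\times n}$ is random and secret, $\sigma>0$, and $\xi\sim\cN(0,\Id_{m\times d})$ is independent of $S$. It is \emph{oblivious} if the law of $S$ does not depend on $X$. Let $t(S)$ be the least number of gates that compute $v\mapsto Sv$. The sketch has \emph{size} $T$ and \emph{gain} $R\ge1$ if, on every dataset, $n+m+\E\,t(S)\le T$ and $\E\fro S\le R\sigma$.
\end{defn}

The gain enters our bounds only through $\log R$. Statements that use $\tOm$ or $\tTh$ assume it is polynomially bounded. The next model needs no such parameter, and it allows nonlinear maps and any type of noise, or none.

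\begin{defn}[Columnwise sketch]
A \emph{columnwise sketch} draws a discrete \emph{key} $K$, whose law may depend on $X$. It then releases one message for each column. Given $(K,X)$ the messages are independent, and the law of the $j$th depends only on $j$, $K$ and the $j$th column. The sketch has \emph{key length} $h$ and \emph{adaptivity} $b$ if $H(K)\le h$ and $I(K;X)\le b$ for every finitely supported random dataset $X$.
\end{defn}

Oblivious sketches have $b=0$, and every sketch has adaptivity $b=h$. Randomness used within one column does not count toward $h$. A public part of the key can be copied into the output. \texttt{FastMix} with $w$-bit words is columnwise: its key consists of the two matrices and the calibrated noise level, so $b\le w$.

\section{The Trade-off Between Speed and Accuracy}

All of our lower bounds use one family of random datasets. Fix an integer $1\le r\le d/2$ and a number $\rho\in(0,1/2]$. Put $G=\lfloor d/r\rfloor-1$ and $p=Gr$, so that $d/3<p<d$. Independently, draw $U,N_1,\dots,N_G\sim\cN(0,\Id_{n\times r})$ and Haar-distributed $r\times r$ orthogonal matrices $O_1,\dots,O_G$. Set
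\begin{equation}\label{eq:instance}
A_g=\rho\,UO_g+\sqrt{1-\rho^2}\,N_g,\qquad
X=\Big(\frac{\sgn U}{\sqrt{2r}},\ \frac{\sgn A}{\sqrt{2p}},\ 0\Big),
\end{equation}
where $A=(A_1,\dots,A_G)$, signs are taken entrywise, and zero columns pad the width to $d$. Every row of $X$ has norm one. The hidden parameter is $\Theta=(O_1,\dots,O_G)\in\R^{r\times p}$, and $\fro\Theta=\sqrt p$. We say that a release \emph{recovers} $\Theta$ if some estimator computed from it satisfies $\fro{\widehat\Theta-\Theta}\le\sqrt p/2$ with probability at least $1/2$.

\begin{lem}\label{lem:main}
Let $d\ge200$. If an $(\eps,\delta)$-DP columnwise sketch with key length $h$ and adaptivity $b\le r^2/160$ recovers $\Theta$, then
\[
h+n(\eps+3)\ge\frac{rd}{360\rho^2}.
\]
\end{lem}

\sketch Recovering $\Theta$ takes $\Omega(rd)$ nats. Seen alone, each block $A_g$ is pure Gaussian noise, so a map applied to it cannot separate the signal $UO_g$ from $N_g$. By hypercontractivity, each nat that the messages carry about the signal comes with $\Omega(\rho^{-2})$ nats about the noise. An observer who holds the key therefore learns $\Omega(rd/\rho^2)$ nats about the independent parts of the $n$ rows. Privacy allows only $n(\eps+3)$ nats to an observer without the key, and the key can account for at most $h$ of the difference. The full proof is in Appendix~\ref{app:main}.

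\medskip
One block of $X^\top X$ is close to a known function of $\Theta$, so an accurate sketch recovers $\Theta$. Taking $r\approx n/\Lambda$ gives our general lower bound, proved in Appendix~\ref{app:key}.

\begin{thm}\label{thm:key}
There are absolute constants $c,C>0$ with the following property. Let $C\max\{1,n/d\}\le\Lambda\le n$ and $\Delta\le c\Lambda$. Every $(\eps,\delta)$-DP columnwise sketch with error $\Delta$ at scale $\Lambda$, key length $h$ and adaptivity $b\le(n/\Lambda)^2$ satisfies
\[
h+n(\eps+3)\ \ge\ c\,\frac{nd\Lambda}{\Delta^2+\Lambda}.
\]
\end{thm}

The matching construction is Algorithm~\ref{alg}. Each row of its output is one row of the Gaussian mixing mechanism of \citet{gaussmix}, applied to a fresh secret subsample.

\begin{algorithm}[t]
\caption{\SM}\label{alg}
\begin{algorithmic}[1]
\Require Dataset $X\in\R^{n\times d}$, number of rows $m$, ridge $\gamma$, parameter $\delta$.
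\State Set $\sigma^2\gets\log(4m/\delta)$ and $q\gets\sigma^2/\gamma$.
\State Draw the entries of $S\in\R^{m\times n}$ independently, each $\cN(0,1)$ with probability $q$ and $0$ otherwise.
\State \textbf{Output:} $Z=SX+\sigma\xi$ with $\xi\sim\cN(0,\Id_{m\times d})$. The decoder is $\widehat\Sigma=\frac1{qm}Z^\top Z-\gamma\Id_d$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:sparse}
Let $\eps,\chi\in(0,1]$, let $m=\lceil Cd\chi^{-2}\log^3(2d/\chi)\rceil$, and let $\gamma\ge6\sqrt m\log^{3/2}(4m/\delta)/\eps$. Then \SM\ is an $(\eps,\delta)$-DP $(\chi,\gamma)$-embedding of size $\tO(n+m+nm/\gamma)$, with gain at most its size.
\end{lem}

We can now state the main theorem.

\begin{thm}\label{thm:size}
Let $\eps\le1$, $C\max\{1,n/d\}\le\Lambda\le n$ and $\Delta\le c\Lambda$.
\begin{enumerate}
\item Every oblivious $(\eps,\delta)$-DP linear sketch with error $\Delta$ at scale $\Lambda$, size $T$ and gain $R$ satisfies
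\[
T\log(TdR)\ \ge\ c\,\frac{nd\Lambda}{\Delta^2+\Lambda}.
\]
\item If $\Delta\ge C\sqrt d\log^3(nd/\delta)/\eps$, then \SM\ gives such a sketch with $T=\tO(n+nd\Lambda/\Delta^2)$.
\end{enumerate}
In the range of part 2 with $\Delta\ge\sqrt\Lambda$, the optimal size is therefore $\tTh(n+nd\Lambda/\Delta^2)$.
\end{thm}

\sketch Rounding the entries of $S$ to a fine grid barely changes the law of $Z$. Although the circuit may have unbounded real coefficients, a count of sign patterns shows that the rounded matrix has entropy $O(T\log(TdR))$. Part 1 then follows from Theorem~\ref{thm:key}. Part 2 is Lemma~\ref{lem:sparse} with $\gamma=\Lambda$ and $\chi=\Delta/(2\Lambda)$. The lemma and the theorem are proved in Appendix~\ref{app:size}.

\paragraph{The Two Ends of the Trade-off.}
Let $\Lambda=n\ge d$ and let $\eps$ be constant. A sketch of size $\tO(n)$ then has error $\tOm(\sqrt{nd})$. This covers the SRHT, sparse embeddings, circulant matrices, permutations, subsampling, and products of polylogarithmically many of them. The same error is achieved by $Z=X+\sigma\xi$, which has no secret matrix at all.

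At the other end, perturbing $X^\top X$ directly gives the nearly optimal error $\tO(\sqrt d)$ \citep{dttz}. To reach even $\tO(\sqrt n)$, a sketch needs $\tOm(nd)$ operations per column. Over $d$ columns this is the cost of forming $X^\top X$ in the usual way.

\paragraph{Scope.}
The size $T$ is the cost of applying $S$ to one vector, which is the usual measure for a fast transform. Fast matrix multiplication may process $d$ columns in fewer than $dT$ operations, and we do not exclude such savings. The bounds concern mechanisms whose sketch is itself private, and they do not charge for decoding. Linearity is not essential: a secret Boolean circuit with $T\ge n$ gates and inputs, applied to every column, is a key of length $O(T\log T)$, so Theorem~\ref{thm:key} applies to it directly.

\paragraph{Comparison to Existing Literature.}
\citet{upadhyay} gives examples of particular transforms that fail to be private, and \citet{das} prove lower bounds for sparse sketches whose matrix is public. We know of no earlier bound that covers all secret fast transforms. \citet{csv} study the total randomness of private mechanisms, whereas we charge only for the part that is shared between columns.

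The proof combines several known ideas. The comparison of observers with and without the key is due to \citet{shannon}. \citet{mcgregor} showed that privacy limits mutual information, and proved an $\tOm(\sqrt n)$ bound for two-party inner products. \citet{duchi} obtain privacy lower bounds from communication bounds. Strong data processing inequalities were used for correlation estimation from separately held columns by \citet{hadar} and \citet{rahmani}, and for memorization by \citet{feldman}. Two recent preprints treat private covariance estimation from separately held columns \citep{vertical} and privacy lower bounds by data processing \citep{notso}. Our contribution is to allow a shared secret, possibly dependent on the data, to find how long it must be, and to deduce tight bounds on computation.

\section{Application: DP-OLS}

Sketches enter DP-OLS in two ways. Iterative methods \citep{ihm,fastmix} use a private embedding of $X$ as an approximate Hessian, and their risk bounds grow with its ridge. Sketch-and-solve methods \citep{sheffet,gaussmix} release one sketch of the features and the responses together. We begin with embeddings.

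\begin{thm}\label{thm:embed}
There is an absolute constant $c>0$ with the following property. Let $\eps\le1$, $\chi\le c$, $k=d/\chi^2$, $\chi^{-2}\le\gamma\le ck$ and $n\ge\gamma d$. Consider an $(\eps,\delta)$-DP $(\chi,\gamma)$-embedding.
\begin{enumerate}
\item If it is a columnwise sketch, then $h\ge cd^2$. If also $b\le cd^2$, then $h\ge ckd$.
\item If it is a linear sketch, then $T\log(TdR)\ge cd^2$. If it is also oblivious, then $T\log(TdR)\ge ckd$.
\end{enumerate}
\end{thm}

\sketch We use only the first $\gamma d$ rows and apply Theorem~\ref{thm:key} with $\Lambda\approx\gamma$ and $\Delta\approx\chi\gamma$. That theorem then tolerates adaptivity of order $d^2$, and a more adaptive key is already long. The full proof is in Appendix~\ref{app:ols}.

\paragraph{Consequences for Known Sketches.}
A public sketch with additive noise has ridge $\tO(k)$ at constant $\eps$. To get below $ck$, an oblivious sketch needs about as many secret nats as there are entries in a $k\times d$ output. Only the first $\gamma d$ columns of $S$ count toward this. For a secret SRHT with $m$ rows, those columns have entropy at most $\gamma d+m\log n$. So an SRHT with $m\ll kd/\log n$ needs ridge $\Omega(k)$, however large $n$ is, and it cannot replace the two stages of \texttt{FastMix}. The $d^2$ bound also applies to leverage score sampling and to the adaptive sketches of \citet{less}, even if the time spent choosing $S$ is free.

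At $n=\lceil\gamma d\rceil$, \SM\ has size $\tO(kd)$, so the oblivious bound is tight there for every ridge allowed by Lemma~\ref{lem:sparse}. For constant $\chi$ and $\eps$ and the Gaussian ridge $\gamma=\tTh(\sqrt d)$, the optimal size is $\tTh(n^{4/3})$, with or without adaptivity. Without privacy, $O(n\log n)$ suffices. When $n\gg kd$ the bound is a lower-order additive term, as the dense stage is in \texttt{FastMix}.

\medskip
For sketch-and-solve, let $Y\in[-1,1]^n$ be the responses and let $\theta^*$ minimize $\|Y-X\theta\|^2$.

\begin{thm}\label{thm:ols}
Let $n\ge d^3$. Let $\widehat\theta$ be computed from an oblivious $(\eps,\delta)$-DP columnwise sketch of $(Y,X)/\sqrt2$ with key length $h$, and suppose $s:=h/n+\eps+3\le cd$. Then there is a dataset with $\frac n{2d}\le\lambda^X_{\min}\le\lambda^X_{\max}\le\frac{2n}d$ and $\|\theta^*\|\le1$ on which, with probability more than $1/3$,
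\[
\|Y-X\widehat\theta\|^2-\|Y-X\theta^*\|^2\ge c\,d^2/s .
\]
Conversely, let $1\le s\le cd$, $\eps\le1$ and $n\ge Csd\log^6(nd/\delta)/\eps^2$. Then \SM, with size $\tO(ns)$, is $(\eps,\delta)$-DP and gives excess risk $O(d^2/s)$ with probability at least $3/4$ on every such dataset.
\end{thm}

\sketch We take $r=1$ in \eqref{eq:instance} and use the first column as the response. Then $\theta^*$ is nearly proportional to $\Theta$, so a good regressor recovers $\Theta$. The full proof is in Appendix~\ref{app:ols}.

\medskip
On the same datasets, AdaSSP has excess risk $\tO(d^2/(n\eps^2))$ \citep{wang}. \citet{fastmix} remark that their mechanism is much less accurate in sketch-and-solve than inside an iterative method. Theorem~\ref{thm:ols} shows that sketch-and-solve is inaccurate with every fast oblivious sketch.

\section{Discussion and Future Work}

Mixing works by encryption: the secret matrix hides the information that an accurate sketch must carry about individual rows. Fast transforms preserve geometry with very few secret parameters, and for that reason they hide very little.

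Three questions remain. We do not know the optimal size when $\Delta\ll\sqrt\Lambda$, beyond the bound $\tOm(nd)$. For fully adaptive embeddings with small $\chi$, there is a gap between $d^2$ and $kd$. Finally, our adversary has unbounded running time. \citet{vz} propose fast matrices that are conjectured to look random to efficient observers, which suggests that computational DP may escape the trade-off.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

Our lower bounds for columnwise sketches use only $\delta\le1/d$, where $d$ is the number of columns sketched, and success probability $2/3$ in place of $3/4$. Appendix~\ref{app:size} spends this slack on rounding.

\subsection{Auxiliary Lemmas}

The first lemma rearranges the entropic form of Gaussian hypercontractivity \citep{carlen,nair}. It assumes no Markov condition, which is what lets us treat adaptive keys.

\begin{lem}\label{lem:hyper}
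Let $W,N$ be independent standard Gaussian vectors and let $A=\rho W+\sqrt{1-\rho^2}N$ with $0<\rho\le1/2$. For any random variable $M$ with $I(W,A;M)<\infty$,
\[
I(W;M)\le3\rho^2\,I(A;M\mid W)+3\,I(W;M\mid A).
\]
\end{lem}

\begin{proof}
The inequality of \citet{nelson} states that $\E[\phi(W)\psi(A)]\le\|\phi\|_2\|\psi\|_{1+\rho^2}$, with norms taken under the Gaussian measure. Let $\nu$ be a law for $(W,A)$ with $D(\nu\|P_{WA})<\infty$, and let $f,g$ be the densities of its marginals with respect to the Gaussian measure. Then $\E[f(W)^{1/2}g(A)^{1/(1+\rho^2)}]\le1$. The Donsker--Varadhan inequality gives
\[
\tfrac12D(\nu_W\|P_W)+\tfrac1{1+\rho^2}D(\nu_A\|P_A)\le D(\nu\|P_{WA}).
\]
Take $\nu$ to be the conditional law given $M$, and average over $M$. With $u=I(W;M)$, $\alpha=I(A;M\mid W)$ and $\beta=I(W;M\mid A)$, the result is
\[
\frac u2+\frac{u+\alpha-\beta}{1+\rho^2}\le u+\alpha .
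\]
Equivalently, $(1-\rho^2)u\le2\rho^2\alpha+2\beta$. Finally, $2/(1-\rho^2)\le3$.
\end{proof}

From now on $X$ is distributed as in \eqref{eq:instance}, $Z$ is the release, and $V=(U,\Theta)$. The pair $(K,Z)$ depends on $(V,A)$ only through $X$, which takes finitely many values, so all mutual informations below are finite.

\begin{lem}\label{lem:dpinfo}
If $Z$ is $(\eps,\delta)$-DP with $\delta\le1/d$, then $I(A;Z\mid V)\le n(\eps+3)$.
\end{lem}

\begin{proof}
Let $B_i\in\{\pm1\}^p$ be the $i$th row of $\sgn A$. These rows are independent given $V$, so
\[
I(A;Z\mid V)=\sum_iI(B_i;Z\mid V,B_{<i})\le\sum_iI(B_i;Z\mid V,B_{\ne i}).
\]
Fix $i$, $V$ and $B_{\ne i}$. Let $P_x$ be the law of $Z$ when $B_i=x$, and let $P_0$ be its law when row $i$ of the dataset is zero. Put $Q=\frac12P_0+2^{-p-1}\sum_xP_x$, and let $f_x,f_0$ be the densities with respect to $Q$. Then $f_0\le2$ and $f_x\le2^{p+1}$.

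For the event $F=\{f_x>2e^\eps f_0\}$, privacy gives $P_x(F)\le e^\eps P_0(F)+\delta\le P_x(F)/2+\delta$. Thus $P_x(F)\le2\delta$, and outside $F$ we have $f_x\le4e^\eps$. Since $p+1\le d$,
\[
D(P_x\|Q)\le\eps+\log4+2\delta(p+1)\log2\le\eps+3 .
\]
The mutual information between $B_i$ and $Z$ is at most $\max_xD(P_x\|Q)$.
\end{proof}

\begin{lem}\label{lem:fano}
If $d\ge200$ and $Z$ recovers $\Theta$, then $I(\Theta;Z)\ge rp/20$.
\end{lem}

\begin{proof}
Let $\Gamma\sim\cN(0,\Id_{r\times r})$ have polar decomposition $OP$. Then $O$ is Haar-distributed and independent of $P$, and $\E P=\kappa\Id_r$ for some $\kappa$. We have $\E\tr P^2=r^2$ and $\E\tr P^4=r^2(2r+1)\le3r^3$. H\"older's inequality gives $\E\tr P^2\le(\E\tr P)^{2/3}(\E\tr P^4)^{1/3}$, so $\kappa^2\ge r/3$. Since $\E[\Gamma\mid O]=\kappa O$, Jensen's inequality applied to each block of $\Theta$ yields
\[
\E\exp\langle M,\Theta\rangle\le\exp\big(3\fro M^2/(2r)\big)\qquad\text{for every }M\in\R^{r\times p}.
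\]
If $\fro{M-\Theta}\le\sqrt p/2$, the angle between $M$ and $\Theta$ is at most $\pi/6$, so $\langle M/\fro M,\Theta\rangle\ge\sqrt{3p}/2$. For fixed $M$, the Chernoff bound shows that this has probability at most $e^{-rp/8}$.

The event $\fro{\widehat\Theta-\Theta}\le\sqrt p/2$ thus has probability at least $1/2$ under the joint law and at most $e^{-rp/8}$ under the product of the marginals. By data processing, $I(\Theta;Z)\ge rp/16-\log2$. This is at least $rp/20$ because $p>66$.
\end{proof}

\subsection{The Information Bound}

Let $Z_g$ collect the messages of the columns that come from $A_g$, for $1\le g\le G$, and let $Z_0$ collect the others.

\paragraph{Step 1: Splitting into blocks.}
The matrix $U$ is independent of $\Theta$, and $Z_0$ is generated from $(K,U)$ with independent randomness. Hence
\[
I(\Theta;Z)\le I(\Theta;K,Z_1,\dots,Z_G\mid U)\le I(V;K,Z_1,\dots,Z_G)
\le b+\sum_{g=1}^GI(V;Z_g\mid K,Z_1,\dots,Z_{g-1}).
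\]
Put $M_g=(K,Z_g)$. The messages $Z_1,\dots,Z_{g-1}$ are generated from $(K,A_{<g})$ with independent randomness. So the $g$th term is at most
\[
I(V,Z_1,\dots,Z_{g-1};Z_g\mid K)\le I(V,A_{<g};Z_g\mid K)\le I(V,A_{<g};M_g).
\]

\paragraph{Step 2: One block.}
Let $W_g=UO_g$ and $J_g=(\Theta,N_{<g})$. The pairs $(J_g,W_g)$ and $(V,A_{<g})$ determine each other. By rotation invariance, $(W_g,A_g)$ is independent of $J_g$ and has the law required in Lemma~\ref{lem:hyper}. Independence gives $I(J_g;M_g)\le I(J_g;M_g\mid A_g)$. Applying Lemma~\ref{lem:hyper} conditionally on $J_g$, we get
\begin{align*}
I(V,A_{<g};M_g)&=I(J_g;M_g)+I(W_g;M_g\mid J_g)\\
&\le I(J_g;M_g\mid A_g)+3I(W_g;M_g\mid A_g,J_g)+3\rho^2I(A_g;M_g\mid W_g,J_g)\\
&\le3I(J_g,W_g;M_g\mid A_g)+3\rho^2I(A_g;K,Z\mid V,A_{<g}).
\end{align*}
Since $Z_g$ is generated from $(K,A_g)$ with independent randomness,
\[
I(J_g,W_g;M_g\mid A_g)=I(J_g,W_g;K\mid A_g)\le I(X;K)\le b .
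\]

\paragraph{Step 3: Removing the key.}
Summing over $g$ with the chain rule gives
\[
I(\Theta;Z)\le4Gb+3\rho^2I(A;K,Z\mid V).
\]
By Lemma~\ref{lem:dpinfo},
\[
I(A;K,Z\mid V)\le I(A;Z\mid V)+H(K)\le n(\eps+3)+h .
\]
Also $4Gb=4pb/r\le rp/40$. Lemma~\ref{lem:fano} now gives $rp/40\le3\rho^2(h+n(\eps+3))$, and $p>d/3$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:key}}\label{app:key}

If $d<200$, the claim holds trivially for $c\le3/200$. Assume $d\ge200$.

\paragraph{The scale.}
There is a constant $C_1\ge2$ such that an $n\times r$ matrix $B$ of independent uniform signs with $r\le n$ satisfies $\E\op B^2\le C_1n$ \citep[Theorem~4.4.5]{vershynin}. Choose
\[
r=\lceil12C_1n/\Lambda\rceil,\qquad\rho=\pi\Big(\frac{2r\Delta}n+\sqrt{\frac{12r}n}\Big).
\]
Since $\Lambda\le n$, we have $r\le24C_1n/\Lambda$. For large $C$ and small $c$, the hypotheses then give $r\le\min\{n,d/2\}$ and $\rho\le1/2$. Also $b\le(n/\Lambda)^2\le r^2/160$.

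Each of $\sgn U,\sgn A_1,\dots,\sgn A_G$ is, taken alone, a matrix of independent uniform signs. Therefore
\[
\E\lambda^X_{\max}\le\frac{C_1n}{2r}+G\,\frac{C_1n}{2p}=\frac{C_1n}r\le\frac\Lambda{12}.
\]
So $\lambda^X_{\max}\le\Lambda$ with probability at least $11/12$.

\paragraph{Recovery.}
Let $Q=\frac1n(\sgn U)^\top\sgn A$. Then $\frac n{2\sqrt{rp}}Q$ is an $r\times p$ block of $X^\top X$. Let $\widehat Q$ be the same block of $\widehat\Sigma$, multiplied by $2\sqrt{rp}/n$. The difference has rank at most $r$, so $\op{\widehat\Sigma-X^\top X}\le\Delta$ implies
\[
\fro{\widehat Q-Q}\le2\sqrt p\,r\Delta/n .
\]
Standard Gaussians $u,v$ with correlation $t$ satisfy $\E[\sgn u\,\sgn v]=\frac2\pi\arcsin t$. Thus $\E[Q\mid\Theta]=\frac2\pi\arcsin(\rho\Theta)$ entrywise. Given $\Theta$, each entry of $Q$ has variance at most $1/n$. By Markov's inequality, $\fro{Q-\E[Q\mid\Theta]}\le\sqrt{12rp/n}$ with probability at least $11/12$.

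Define $\widehat\Theta=\rho^{-1}\sin(\frac\pi2\widehat Q)$ entrywise. The sine is $1$-Lipschitz, so with probability at least $1-\frac1{12}-\frac13-\frac1{12}=\frac12$,
\[
\fro{\widehat\Theta-\Theta}\le\frac{\pi\sqrt p}{2\rho}\Big(\frac{2r\Delta}n+\sqrt{\frac{12r}n}\Big)=\frac{\sqrt p}2 .
\]
Lemma~\ref{lem:main} gives $h+n(\eps+3)\ge rd/(360\rho^2)$. Since $r/n=O(1/\Lambda)$, we have $\rho^2=O\big(\frac rn(1+\Delta^2/\Lambda)\big)$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\subsection{Rounding a Circuit}

\begin{lem}\label{lem:round}
Let $\tau=1/(30d)$. For every linear sketch of size $T$ and gain $R$, there is a columnwise sketch with key length $O(T\log(TdR))$ whose output is within total variation distance $\tau$ on every dataset. If the first sketch is oblivious, so is the second.
\end{lem}

\begin{proof}
Let $\eta=\tau T^{-3/2}$. If $\fro S>2R\sigma/\tau$, which has probability at most $\tau/2$, set $K=0$. Otherwise, obtain $K$ by rounding each entry of $S$ down to a multiple of $\sigma\eta$. Release $KX+\sigma\xi$, which is a columnwise sketch with key $K$. In the second case,
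\[
\fro{(S-K)X}\le\sigma\eta\sqrt{mn}\cdot\sqrt n\le\sigma\tau ,
\]
so by Pinsker's inequality the two Gaussian output laws are within distance $\tau/2$.

It remains to bound $H(K)$. Always $t(S)\le mn$. Fix a value $t=t(S)$. There are at most $(n+t)^{2t+m}$ ways to wire $t$ gates and choose the outputs. For a fixed wiring, each entry $S_{li}$ is a polynomial of degree at most $t$ in the $2t$ coefficients. The rounded matrix is determined by the signs of the polynomials $S_{li}-j\sigma\eta$, over integers $|j|\le2R/(\tau\eta)+1$. The number $L$ of these polynomials is $(TdR)^{O(1)}$.

By the theorem of \citet{warren}, in the form given by \citet{gj}, $L$ real polynomials of degree at most $t\ge1$ in $2t$ variables take at most $(8etL)^{2t}$ sign patterns in $\{-,0,+\}^L$. Given $t$, the logarithm of the number of possible keys is therefore $O((t+m)\log(TdR))$. Hence
\[
H(K)\le\log(mn+1)+O\big((\E\,t(S)+m)\log(TdR)\big)=O(T\log(TdR)).\qedhere
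\]
\end{proof}

Suppose the linear sketch is $(\eps,\delta)$-DP with $\eps\le1$. Then the rounded sketch is $(\eps,\delta')$-DP with $\delta'=\delta+(1+e)\tau\le1/d$. With the same decoder, it succeeds with probability at least $3/4-\tau\ge2/3$. Theorem~\ref{thm:key} applies to it, and $n(\eps+3)\le4T$. This proves part 1.

\subsection{Proof of Lemma~\ref{lem:sparse}}

The matrix $S$ has $nmq$ nonzero entries in expectation, $\E\fro S^2=nmq$, and $\sigma\ge1$. This gives the size and the gain. The hypothesis on $\gamma$ gives $q\le\eps/(6\sqrt{m\log(2/\delta)})<1$.

\paragraph{Privacy.}
Let $X'$ be $X$ with row $x_i$ set to zero. Consider one row of $Z$, and condition on which of the other data rows it samples. Under $X'$ its law is $P_0=\cN(0,\Gamma)$ for some $\Gamma\succeq\sigma^2\Id_d$. Under $X$ its law is $(1-q)P_0+qP_1$, where $P_1=\cN(0,\Gamma+x_ix_i^\top)$.

Put $a=x_i^\top\Gamma^{-1}x_i\le\sigma^{-2}\le1$. After a linear change of variables, $P_0$ and $P_1$ differ in one coordinate $z$, whose variances are $1$ and $1+a$. Thus
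\[
\log\frac{dP_1}{dP_0}=\frac{az^2}{2(1+a)}-\frac12\log(1+a).
\]
This is always at least $-1$. Under $P_1$ it exceeds $1$ with probability at most $2e^{-\sigma^2}=\delta/(2m)$. So $P_0$ and $P_1$ satisfy the $(1,\delta/(2m))$-DP inequalities in both directions.

Subsampling at rate $q$ turns $(1,\delta_0)$ into $(\eps_1,q\delta_0)$ with $\eps_1=\log(1+q(e-1))$ \citep{balle}. Averaging over the conditioning preserves this guarantee. The $m$ rows of $Z$ are independent. By advanced composition \citep[Theorem~3.20]{dr} with slack $\delta/2$, the release is $(\eps',\delta)$-DP, where
\[
\eps'=\eps_1\sqrt{2m\log(2/\delta)}+m\eps_1(e^{\eps_1}-1)\le2q\sqrt{2m\log(2/\delta)}+4mq^2\le\eps .
\]

\paragraph{Accuracy.}
Each row of $Z$ has covariance $M=q(X^\top X+\gamma\Id_d)\succeq\Id_d$. Let $z_1,\dots,z_m$ be the rows multiplied by $M^{-1/2}$. By Markov's inequality, it suffices to show that
\[
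\zeta:=\E\Big\|\frac1m\sum_lz_lz_l^\top-\Id_d\Big\|_{\mathrm{op}}\le\frac\chi4 .
\]
Given the zero pattern of $S$, each $z_l$ is a centered Gaussian vector. Let $t_l$ be the trace of its conditional covariance. Then $t_l$ is a nonnegative constant plus a sum of independent variables in $[0,1]$, and $\E t_l=d$. So $\E e^{t_l}\le e^{2d}$ and $\E\max_lt_l\le2d+\log m$. Given the pattern, $\|z_l\|^2/t_l$ is a convex combination of squared standard Gaussians, so $\E\exp(\|z_l\|^2/(4t_l))\le\sqrt2$. It follows that
\[
L:=\E\max_l\|z_l\|^2\le4\log(2m)\,(2d+\log m).
\]
For fixed vectors and independent uniform signs $s_l$, the inequality of \citet{rudelson} states that
\[
\E\Big\|\sum_ls_lz_lz_l^\top\Big\|_{\mathrm{op}}\le C_2\sqrt{\log(2d)}\,\max_l\|z_l\|\,\Big\|\sum_lz_lz_l^\top\Big\|_{\mathrm{op}}^{1/2}
\]
for an absolute constant $C_2$. Symmetrization and the Cauchy--Schwarz inequality give $\zeta\le2C_2\sqrt{L\log(2d)/m}\,\sqrt{1+\zeta}$. If the constant in the definition of $m$ is large enough, this implies $\zeta\le\chi/4$. \qed

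\subsection{The Upper Bound}

Take $\gamma=\Lambda$ and $\chi=\Delta/(2\Lambda)$ in Lemma~\ref{lem:sparse}. The error at scale $\Lambda$ is at most $\chi(\Lambda+\gamma)=\Delta$. Since $\Delta\ge1$ and $\Lambda\le n$, we have $m=O(d\Lambda^2\Delta^{-2}\log^3(nd))$. The condition on $\gamma$ therefore follows from $\Delta\ge C\sqrt d\log^3(nd/\delta)/\eps$. The size is $\tO(n+m+nm/\Lambda)=\tO(n+nd\Lambda/\Delta^2)$. This proves part 2. \qed

\section{Proofs for DP-OLS}\label{app:ols}

\subsection{Proof of Theorem~\ref{thm:embed}}

Let $c_0$ and $C_0\ge1$ be the constants of Theorem~\ref{thm:key}, and take $c$ small in terms of them. Restrict the sketch to datasets supported on the first $n_0=\lfloor\gamma d\rfloor$ rows, and put $\Lambda=C_0\gamma$. The range of $\gamma$ forces $d\ge1/c$, so $C_0\max\{1,n_0/d\}\le\Lambda\le n_0$. At scale $\Lambda$ the embedding has error $\Delta=2\chi\Lambda\le c_0\Lambda$. Since $\chi^2\Lambda\ge1$, we have $\Delta^2+\Lambda\le5\chi^2\Lambda^2$.

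Suppose $b\le cd^2$. Because $n_0/\Lambda\ge d/(2C_0)$, we have $b\le(n_0/\Lambda)^2$, and Theorem~\ref{thm:key} gives
\[
h+4\gamma d\ \ge\ \frac{c_0\,n_0d}{5\chi^2\Lambda}\ \ge\ \frac{c_0}{10C_0}\,kd .
\]
As $\gamma\le ck$, it follows that $h\ge ckd$.

If an arbitrary columnwise embedding had $h<cd^2$, it would have adaptivity $b=h<cd^2$. The bound just proved would give $h\ge ckd\ge cd^2$, a contradiction. This proves part 1. Part 2 follows from Lemma~\ref{lem:round}, after decreasing $c$. \qed

\subsection{Proof of Theorem~\ref{thm:ols}}

\paragraph{Lower bound.}
Since $3\le s\le cd$, we may assume that $d$ exceeds any fixed constant. Use \eqref{eq:instance} with $d+1$ columns and $r=1$, so that $p=d$, $Y=\sgn U$ and $X=\sgn A/\sqrt d$. Choose $\rho^2=d/(400ns)$. Then $h+n(\eps+3)=ns<(d+1)/(360\rho^2)$, so by Lemma~\ref{lem:main} the sketch does not recover $\Theta$. Note that $\rho^2\le1/(1200d^2)$.

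Let $v=\Theta^\top/\sqrt d$, a unit vector. Put $\mu=\frac2\pi\arcsin\rho\in[2\rho/\pi,\rho]$ and $a=\frac2\pi\arcsin\rho^2\le\rho^2$. The arcsine formula gives
\[
\E[X^\top Y\mid\Theta]=n\mu v,\qquad\E[X^\top X\mid\Theta]=\frac nd\big((1-a)\Id_d+ad\,vv^\top\big).
\]
Given $\Theta$, each of $X^\top Y$ and $X^\top X$ is a sum of $n$ independent terms of Frobenius norm one. With probability at least $5/6$, both are within $\sqrt{12n}$ of their conditional means. On this event, for small $c$,
\[
\Big\|\frac dnX^\top X-\Id_d\Big\|_{\mathrm{op}}\le ad+d\sqrt{\frac{12}n}\le\frac1{10},\qquad
\Big\|\frac{X^\top Y}{n\mu}-v\Big\|\le\frac\pi2\sqrt{\frac{4800s}d}\le\frac1{10}.
\]
Since $\theta^*=(X^\top X)^{-1}X^\top Y$, we get $\|\theta^*/(d\mu)-v\|\le2/9$ and $\|\theta^*\|\le2d\rho\le1$. So the dataset satisfies the conditions of the theorem.

The excess risk equals $\|X(\widehat\theta-\theta^*)\|^2$. If it is at most $nd\mu^2/32$ on this event, then $\|\widehat\theta-\theta^*\|\le d\mu/4$, and hence $\|\widehat\theta/(d\mu)-v\|\le1/2$. Suppose this risk bound held with probability at least $2/3$ on every dataset satisfying the conditions. Then $\widehat\Theta=\widehat\theta^\top/(\mu\sqrt d)$ would be within $\sqrt d/2$ of $\Theta$ with probability at least $\frac56\cdot\frac23>\frac12$, a contradiction. Finally, $nd\mu^2/32\ge c\,d^2/s$.

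\paragraph{Upper bound.}
Apply Lemma~\ref{lem:sparse} to $(Y,X)/\sqrt2$ with $\gamma=n/d$ and $\chi^2=d^2/(ns)\le1/100$. The assumption on $n$ gives the condition on $\gamma$, and the size is $\tO(ns)$. Let $\Sigma$ be the Gram matrix of $(Y,X)$, let $\Sigma'$ be twice the decoded matrix, and let $M=\Sigma+2\gamma\Id_{d+1}$. With probability at least $3/4$, we have $-\chi M\preceq\Sigma'-\Sigma\preceq\chi M$.

Every vector $w=(0,e)$ satisfies $w^\top Mw\le5\|Xe\|^2$, and hence $w^\top\Sigma'w\ge\frac12\|Xe\|^2$. So the quadratic form of $\Sigma'$ at $(1,-\theta)$ has a unique minimizer $\widehat\theta$. Take $e=\widehat\theta-\theta^*$ and $u=(1,-\theta^*)$, so that $u^\top Mu\le n+4\gamma\le5n$. The two sets of normal equations give $w^\top\Sigma'(u-w)=0$ and $w^\top\Sigma u=0$. Therefore
\[
\tfrac12\|Xe\|^2\le w^\top\Sigma'w=w^\top(\Sigma'-\Sigma)u\le\chi\sqrt{w^\top Mw}\,\sqrt{u^\top Mu}\le5\chi\sqrt n\,\|Xe\| .
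\]
The excess risk $\|Xe\|^2$ is thus at most $100\chi^2n=100\,d^2/s$. \qed

\end{document}
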